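# Consistent Reconstruction: A Short Proof of the Error Moment Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Lee, Powell, and Whitehouse proved that the $p$th moment of the worst case error of consistent reconstruction is $O(N^{-p})$ for $N$ measurements with independent uniform noise and i.i.d. sampling vectors from an admissible distribution. We give a short proof of both of their main theorems, with their constants and their ranges of $N$. The proof rests on one union bound over sets of at most $d-1$ measurements, where $d$ is the dimension. It needs only a small-ball condition on the sampling distribution, and it removes a logarithmic factor from the leading constant.

**Keywords** Consistent reconstruction • Estimation with uniform noise • Small-ball condition

## 1 Introduction

Consistent reconstruction recovers a signal from noisy linear measurements by looking for a vector that could have produced them. Suppose that an unknown $x\in\mathbb R^d$ is observed through

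$$q_n=\langle x,\varphi_n\rangle+\epsilon_n,\qquad 1\le n\le N.$$

Throughout, the $\varphi_n$ are i.i.d. copies of a random vector $\varphi\in\mathbb R^d$, and the $\epsilon_n$ are i.i.d. uniform on $[-\delta,\delta]$ and independent of the $\varphi_n$. The law of $\varphi$ is called the sampling distribution. An estimate $\widetilde x$ is *consistent* if $|\langle\widetilde x,\varphi_n\rangle-q_n|\le\delta$ for every $n$. The model is motivated by dithered quantization, see [9, 10].

### 1.1 Worst case error

The errors $\widetilde x-x$ of the consistent estimates make up the convex set

$$P_N=\bigcap_{n=1}^N E_n,\qquad E_n=\{u\in\mathbb R^d:\ |\langle u,\varphi_n\rangle-\epsilon_n|\le\delta\},$$

which contains the origin. We study the moments of the worst case error

$$W_N=\sup\{\|u\|:\ u\in P_N\},$$

where $\|\cdot\|$ is the Euclidean norm.

### 1.2 Background

A unit-norm random vector $\psi$ is *admissible*, with parameters $\alpha\ge1$ and $0<s\le1$, if

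$$\Pr[\,|\langle z,\psi\rangle|\le t\,]\le\alpha t^s\qquad\text{for all } z\in\mathbb S^{d-1},\ 0\le t\le 1. \tag{1}$$

For such sampling vectors, Powell and Whitehouse [9] proved $\mathbb E[(W_N)^2]=O(N^{-2})$. Lee, Powell, and Whitehouse [7] extended this to all moments (their Theorem 1) and then to sampling vectors of random length (their Theorem 2).

The proof in [7] recasts the problem as one of covering the sphere by random caps. It imports two coverage estimates from [9], which rely on geodesic nets and shrunken caps, and integrates them over three ranges. Vectors of random length then require a second net argument.

Two other analyses are close to this problem. Yi and Neykov [11] obtain high probability bounds of order $1/N$ for consistent estimates under a variety of random designs. They keep only the constraints whose noise is close to $\pm\delta$, and then use order statistics and a net. Jacques [6] treats dithered Gaussian measurements uniformly over the unit ball, at the cost of a factor logarithmic in $N$. Neither paper states the moment bounds of [7].

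### 1.3 Overview and main results

Our proof uses no net. If a polyhedron meets a sphere, then at most $d-1$ of its constraints determine two test points, one of which lies in the polyhedron. The remaining measurements are independent of these points, so a union bound applies. This argument never involves the lengths $\|\varphi_n\|$.

1. Section 2 proves Theorem 1, a moment bound for every sampling distribution that satisfies the small-ball condition (2).
2. Section 3 deduces Theorems 2 and 3, which are Theorems 1 and 2 of [7] with the same hypotheses and constants.

No result of [7] or [9] is used in these proofs. Hoeffding's inequality is used once, to recover the exact form of Theorem 3. The $N^{-p}$ rate under either admissibility condition is obtained without it.

The individual ideas have precedents. Discarding the constraints that are far from tight underlies the binomial estimate in [9] and the "critical inequalities" of [11]. A union bound over small determining subsets is the sample compression argument of Littlestone and Warmuth [8], see also [4], and it appears in Clarkson's work on random sampling [3]. Lemma 1 is an elementary case of a standard way of finding points in semialgebraic sets [1, Chapter 13]. The contribution here is to combine them in Lemma 2, which replaces all of the coverage estimates.

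## 2 Error moments for consistent reconstruction: small-ball distributions

**Definition 1** A random vector $\varphi\in\mathbb R^d$ satisfies the *small-ball condition* with parameters $(L,\sigma)$, where $L>0$ and $0<\sigma\le1$, if

$$\Pr[\,|\langle z,\varphi\rangle|\le t\,]\le\tfrac12(Lt)^\sigma\qquad\text{for all } z\in\mathbb S^{d-1},\ t\ge0. \tag{2}$$

Taking $t=0$ shows that $\varphi\ne0$ almost surely.

### 2.1 Polyhedra and spheres

An affine subspace meets a sphere in a set with at most two connected components. The next lemma finds such a component inside a given polyhedron. An intersection of no sets is understood to be $\mathbb R^d$.

**Lemma 1** *Let $Q\subset\mathbb R^d$ be an intersection of finitely many closed half-spaces, and let $S$ be a sphere that meets $Q$. Then there are $j\le d-1$ of the bounding hyperplanes, with linearly independent normals and with intersection $F$, such that $Q$ contains a connected component of $F\cap S$.*

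*Proof* Choose $j\le d-1$ bounding hyperplanes with independent normals whose intersection $F$ meets $Q\cap S$, with $j$ as large as possible. The choice $j=0$ is always available. Let $K$ be a component of $F\cap S$ that meets $Q$.

If $j=d-1$, then $F$ is a line and $K$ is a point, so $K\subset Q$. Suppose that $j<d-1$ and $K\not\subset Q$. Being connected, $K$ contains a boundary point of $Q\cap F$ relative to $F$. This point belongs to $Q\cap S$, and some constraint that is not constant on $F$ is tight there. Adding the hyperplane of that constraint contradicts the maximality of $j$. ∎

### 2.2 Tail bounds

**Lemma 2** *Suppose that $\varphi$ satisfies (2) and $N\ge d$. Then $Y=W_N/(2L\delta)$ satisfies*

$$\Pr[Y>y]\le 8^d e^{-Ny/4},\qquad 0<y\le1, \tag{3}$$

$$\Pr[Y>y]\le 2(8/\sigma)^{d-1}\,2^{-N}\,y^{-\sigma(N-d+1)},\qquad y\ge1. \tag{4}$$

*Proof* Fix $y>0$. Let $\theta=\min\{y,1\}$, and let $S$ be the sphere of radius $2L\delta y$ about the origin.

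*Step 1. A fixed point.* The slab $E_n$ is the intersection of the two half-spaces

$$H_n^\pm=\{u:\ \pm\langle u,\varphi_n\rangle\le2\delta\xi_n^\pm\},\qquad \xi_n^\pm=\frac{\delta\pm\epsilon_n}{2\delta}.$$

Each $\xi_n^\pm$ is uniform on $[0,1]$ and independent of $\varphi_n$. Call $H_n^\pm$ *near* if $\xi_n^\pm\le\theta$, an event of probability $\theta$. Say that $u$ *passes* measurement $n$ if it lies in whichever of $H_n^+,H_n^-$ are near.

Fix $u\in S$. Only the half-space whose sign is that of $\langle u,\varphi_n\rangle$ can exclude $u$. Hence, by (2), the probability that $u$ passes measurement $n$ is

$$1-\theta+\int_0^\theta\Pr[\,|\langle u,\varphi\rangle|\le2\delta v\,]\,dv\ \le\ 1-\theta+\frac12\int_0^\theta\Big(\frac vy\Big)^\sigma dv\ =:\ g. \tag{5}$$

*Step 2. The union bound.* Let $Q\supset P_N$ be the intersection of all the near half-spaces. If $Y>y$, then $Q$ meets $S$, because $P_N$ is convex and contains the origin. Lemma 1 then gives $j\le d-1$ near half-spaces such that every point of some component of $F\cap S$ passes all measurements. These half-spaces come from distinct measurements, since their normals are independent.

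There are $\binom Nj2^j$ ways to choose the indices and signs. For a given choice, all $j$ half-spaces are near with probability $\theta^j$. Condition on these $j$ measurements. This determines $F$, and we fix a point in each of the at most two components of $F\cap S$. By (5) and independence, each point passes the other $N-j$ measurements with probability at most $g^{N-j}$. Therefore, for every $A\ge1$,

$$\Pr[Y>y]\le2\sum_{j=0}^{d-1}\binom Nj(2\theta)^jg^{N-j}\le2A^{d-1}\Big(g+\frac{2\theta}{A}\Big)^N. \tag{6}$$

The second inequality follows from $1\le A^{d-1-j}$ and the binomial theorem.

*Step 3. The choice of $A$.* If $y\le1$, then $\theta=y$ and $g\le1-y/2$. With $A=8$ we have $g+2\theta/A\le1-y/4$, which gives (3).

If $y\ge1$, then $\theta=1$ and $g=y^{-\sigma}/(2+2\sigma)$. With $A=8y^\sigma/\sigma$ we have

$$g+\frac2A=\frac{y^{-\sigma}}2\Big(\frac1{1+\sigma}+\frac\sigma2\Big)\le\frac{y^{-\sigma}}2,$$

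which gives (4). ∎

### 2.3 Error moment bounds

**Theorem 1** *Suppose that $\varphi$ satisfies (2). If $p\in\mathbb N$ and $N\ge d-1+(p+1)/\sigma$, then*

$$\mathbb E[(W_N)^p]\le\Big(\frac{8L\delta(3d+p)}N\Big)^p+2p(2L\delta)^p(8/\sigma)^{d-1}2^{-N}. \tag{7}$$

*Proof* Write $Y^p=\min\{Y,1\}^p+(Y^p-1)_+$. Since $8<e^3$, the bound (3) shows that $Z=\frac N4\min\{Y,1\}$ satisfies $\Pr[Z>3d+t]\le e^{-t}$ for all $t\ge0$. Thus $\mathbb E[(Z-3d)_+^p]\le p!\le p^p$, and Minkowski's inequality gives

$$\mathbb E[\min\{Y,1\}^p]\le\Big(\frac{4(3d+p)}N\Big)^p.$$

Since $\sigma(N-d+1)\ge p+1$, the bound (4) gives

$$\mathbb E[(Y^p-1)_+]=p\int_1^\infty y^{p-1}\Pr[Y>y]\,dy\le2p(8/\sigma)^{d-1}2^{-N}. \tag{8}$$

Add the two estimates and multiply by $(2L\delta)^p$. ∎

**Corollary 1** *If, in addition, $N\ge2d\log_2(8/\sigma)$, then*

$$\mathbb E[(W_N)^p]\le2\Big(\frac{8L\delta(3d+p)}N\Big)^p.$$

*Proof* We have $(8/\sigma)^{d-1}\le2^{N/2}$ and $2p\le 2^p$. Also $2^{-N/2}\le(2p/N)^p$, because $2^{-t}\le1/t$ for $t>0$. So the second term of (7) is at most $(8L\delta p/N)^p$. ∎

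*Example 1* A standard Gaussian vector satisfies (2) with $(L,\sigma)=(2,1)$. Hence $\mathbb E[(W_N)^p]\le2\big(16\delta(3d+p)/N\big)^p$ for $N\ge\max\{6d,d+p\}$.

For $d\ge3$, the uniform distribution on $\mathbb S^{d-1}$ satisfies (2) with $(L,\sigma)=(2\sqrt d,1)$, since the density of $|\langle z,\varphi\rangle|$ is at most $\sqrt d$. Hence $\mathbb E[(W_N)^2]=O(\delta^2d^3/N^2)$ for $N\ge6d$. In [9], this dependence on $d$ requires a separate argument based on the coverage theorem of Bürgisser, Cucker, and Lotz [2].

## 3 Error moments for consistent reconstruction: admissible distributions

We now recover the two theorems of [7] in their original form.

### 3.1 Unit-norm distributions

Since $\alpha\ge1$, the inequality (1) also holds for $t>1$. Thus an admissible vector satisfies (2) with $\sigma=s$ and $L=(2\alpha)^{1/s}$. In terms of this $L$, the constants of [7] are

$$C'=2p(4L)^p\Big(\frac{2d\ln(16L)}{\ln(4/3)}+p\Big)^p\sum_{k=1}^\infty(k+1)^{p-1}\Big(\frac34\Big)^{k/2},\qquad C''=2p(32L)^{p+d-1}.$$

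**Theorem 2** ([7, Theorem 1]) *Suppose that $\varphi$ is unit-norm and satisfies (1). If $p\in\mathbb N$ and $N\ge(d+p)/s$, then*

$$\mathbb E[(W_N)^p]\le\frac{C'\delta^p}{\prod_{j=1}^p(N+j)}+C''\delta^p\,2^{-N}.$$

*Proof* Theorem 1 applies because $(d+p)/s\ge d-1+(p+1)/s$. The series in $C'$ is at least $4^{p-1}\sum_{k\ge3}(3/4)^{k/2}\ge4^p$, so $C'\ge(16L(3d+p))^p$. Also $\prod_{j=1}^p(N+j)\le(2N)^p$, since $N\ge p$. Hence the first term of (7) is at most the first term above. The second terms compare in the same direction because $1/s\le2^{1/s}\le L$. ∎

The factor $\ln(16L)$ in $C'$ has no counterpart in (7), so it is unnecessary for every admissible distribution.

### 3.2 General admissibility condition

**Definition 2** ([7]) A random vector $\varphi$ satisfies the *general admissibility condition* if $\varphi=a\psi$, where

- $\psi$ is unit-norm and satisfies (1);
- $a\ge0$ is a random variable independent of $\psi$;
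- for some $C>0$, one has $\Pr[a\le t]\le Ct$ for all $t>0$;
- $r=\Pr[a>1]$ satisfies $0<r<1$.

For such a vector, set

$$\Lambda=16C(4\alpha)^{1/s},\qquad C'''=p\Lambda^p\big(16(4\alpha)^{1/s}\big)^{d-1}. \tag{9}$$

These are the constants of [7] in closed form. Indeed, with $\kappa=(\alpha/C)^{1/(s+1)}$, equations (42), (57), and (60) of that paper define

$$\Lambda=\max\Big\{\frac{2^{s+3}C}\alpha,\ 4(4C\kappa)^{\frac{s+1}s}\Big\},\qquad C'''=p(16\kappa)^{d-1}4^p\Big(\frac\Lambda4\Big)^{p+\frac{d-1}{s+1}}.$$

The first entry of the maximum is at most $16C$, and the second equals $16C(4\alpha)^{1/s}$. The formula for $C'''$ in (9) then follows from $\kappa(\Lambda/4)^{1/(s+1)}=(4\alpha)^{1/s}$.

**Lemma 3** *A random vector as in Definition 2 satisfies (2) with parameters $(\Lambda/4,\,s/2)$.*

*Proof* The variable $Ca$ stochastically dominates a uniform variable on $[0,1]$, so $\mathbb E[(Ca)^{-s/2}]\le(1-s/2)^{-1}\le2^s$. Conditioning on $a$ and using $\min\{1,w\}\le\sqrt w$ gives

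$$\Pr[\,|\langle z,\varphi\rangle|\le t\,]\le\mathbb E\big[\sqrt\alpha\,(t/a)^{s/2}\big]\le\sqrt\alpha\,(4Ct)^{s/2}=\tfrac12(\Lambda t/4)^{s/2}.\qquad∎$$

Lemma 3 and Corollary 1 already give the $N^{-p}$ rate of [7, Corollary 2], with constants that do not involve $r$.

**Corollary 2** *Let $\varphi$ be as in Definition 2 and let $p\in\mathbb N$. If $N\ge\max\{2(d+p)/s,\ 2d\log_2(16/s)\}$, then*

$$\mathbb E[(W_N)^p]\le2\Big(\frac{2\Lambda\delta(3d+p)}N\Big)^p.$$

### 3.3 Moment bounds for general distributions

To obtain the precise bound of [7], we follow that paper in conditioning on the number of sampling vectors longer than one. We use Hoeffding's inequality [5] in the following form: a binomial random variable $B$ with parameters $(N,r)$ satisfies $\Pr[B\le Nr-t]\le e^{-2t^2/N}$ for all $t\ge0$.

**Theorem 3** ([7, Theorem 2]) *Let $\varphi$ be as in Definition 2. If $p\in\mathbb N$ and $N\ge2(d+p)/(sr)$, then*

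$$\mathbb E[(W_N)^p]\le pC'\Big(\frac{2\delta}{Nr}\Big)^p+pC''\delta^p\,2^{-Nr/2}+\delta^p\Lambda^pe^{-Nr^2/2}+\delta^pC'''\,2^{-N}.$$

*Proof* Write $\varphi_n=a_n\psi_n$. Let $J=\{n:a_n>1\}$, and let $G$ be the event that $\#J\ge Nr/2$. With $T=\Lambda\delta/2$, we have

$$(W_N)^p\le(W_N)^p\,\mathbf 1_G+T^p\,\mathbf 1_{G^c}+\big((W_N)^p-T^p\big)_+ .$$

We bound the expectation of each term.

For the first term, condition on all the $a_n$. If $n\in J$, then replacing $\varphi_n$ by $\psi_n$ enlarges the slab $E_n$ by the factor $a_n$. The new slab contains the old one, since $E_n$ is convex and contains the origin. So $W_N$ is at most the worst case error of the unit-norm measurements $(\psi_n,\epsilon_n)_{n\in J}$. On $G$ there are at least $Nr/2\ge(d+p)/s$ of these, and Theorem 2 gives

$$\mathbb E[(W_N)^p\,\mathbf 1_G]\le C'\Big(\frac{2\delta}{Nr}\Big)^p+C''\delta^p\,2^{-Nr/2}.$$

For the second term, Hoeffding's inequality gives $T^p\Pr[G^c]\le\delta^p\Lambda^pe^{-Nr^2/2}$.

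For the third term, Lemma 3 allows us to apply (8) with $(L,\sigma)=(\Lambda/4,s/2)$. Here $2L\delta=T$, and $N\ge2(d+p)/s\ge d-1+(p+1)/\sigma$. Since $1/s\le(4\alpha)^{1/s}$, we obtain

$$\mathbb E\big[\big((W_N)^p-T^p\big)_+\big]\le2pT^p(16/s)^{d-1}2^{-N}\le\delta^pC'''\,2^{-N}.$$

The sum of the three estimates is at most the stated bound. ∎
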